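\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\Xin}{\cX_{\mathrm{in}}}
\newcommand{\Xout}{\cX_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\polylog}{polylog}

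\title{The Critical Radius of a Well-Tempered Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maunu, Zhang and Lerman gave a stability condition under which gradient descent on the least absolute deviations energy recovers a $d$-dimensional subspace of $\R^D$ from any starting point within an angle $\gamma$ of it. They used a second assumption to find such a point. We ask how wide the basin must be for that assumption to become unnecessary. Let $d/D\to\rho\in(0,1)$ and $\gamma_c=\arccos\sqrt{\min(\rho,1-\rho)}$. For $\gamma<\pi/4$, one dataset can have $\binom Dd$ stable subspaces, whereas for $\gamma>\pi/4$ it has at most one. For every $\gamma<\gamma_c$, no efficient algorithm locates the stable subspace appreciably better than a random guess, unless NP has randomized quasi-polynomial time algorithms. This holds even when the condition is met with an arbitrarily large margin and the subspace is the unique global minimizer. For every $\gamma>\gamma_c$, one eigendecomposition lands in the basin, provided that the margin is at least $3$ and the outlier mass is subexponential. No margin is needed when $\rho\ge5/6$.
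\end{abstract}

\section{Introduction}

In robust subspace recovery (RSR), part of a dataset lies on an unknown linear subspace, and the task is to find that subspace in spite of the remaining points. A natural estimator minimizes the sum of the distances from the data to the subspace. This minimization is non-convex and NP-hard in general.

\citet{mzl} showed that the energy is nevertheless well behaved near the underlying subspace when the data satisfy a deterministic stability condition. The condition has a radius $\gamma$ as a parameter, and it makes the ball of that radius a basin of attraction for geodesic gradient descent (GGD). To enter the ball they use principal component analysis (PCA), under a separate hypothesis that bounds the spectral norm of the outliers.

The two hypotheses differ in character. Stability tolerates any number of outliers whose pulls on the subspace cancel, while the PCA hypothesis does not. The most direct improvement of the theory would therefore be to delete the second hypothesis. This looks plausible when $\gamma$ is large, since the diameter of the Grassmannian is only $\pi/2$.

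We show that the improvement is impossible up to an explicit critical radius, and that, given a small constant margin, it is possible immediately beyond that radius. For example, if $d=D/100$, then a basin of radius $84^\circ$ can be computationally hidden, while a basin of radius $85^\circ$ is found by a spectral method.

Section~\ref{sec:back} gives the definitions and Section~\ref{sec:contrib} lists the results. Sections~\ref{sec:org} and~\ref{sec:not} describe the layout and notation.

\subsection{Essential Background}\label{sec:back}

Let $G(D,d)$ be the set of $d$-dimensional subspaces of $\R^D$, where $1\le d<D$. Write $P_L$ and $Q_L$ for the orthogonal projections onto $L$ and $L^\perp$. The principal angles between two subspaces are $\theta_1\ge\theta_2\ge\cdots$. The largest one is a metric, whose open balls are denoted by $B(L,\gamma)$. A dataset is a finite multiset of nonzero vectors. For a dataset $\cY$, set
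\[
F(L;\cY)=\sum_{x\in\cY}\|Q_Lx\|,\qquad
\mathcal G(L;\cY)=\sum_{x\in\cY\setminus L}\frac{Q_Lxx^TP_L}{\|Q_Lx\|},\qquad
\Sigma(\cY)=\sum_{x\in\cY}\frac{xx^T}{\|x\|}.
\]
These are the energy, its negative subgradient, and a weighted covariance matrix. A subspace $L_*\in G(D,d)$ splits a dataset $\cX$ into inliers $\Xin=\cX\cap L_*$ and outliers $\Xout=\cX\setminus L_*$. The permeance and alignment of \citet{mzl} are
\[
\cP=\lambda_d(\Sigma(\Xin)),\qquad \cA(\cY,L)=\|\mathcal G(L;\cY)\|_2,\qquad
\cA_\gamma=\sup_{L\in B(L_*,\gamma)}\cA(\Xout,L).
\]

\begin{definition}
Let $0<\gamma<\pi/2$ and $\mu\ge1$. The subspace $L_*$ is \emph{$(\gamma,\mu)$-stable} for $\cX$ if $\cos(\gamma)\,\cP>\mu\,\cA_\gamma$.
\end{definition}

We call $\mu$ the margin. The case $\mu=1$ is exactly the condition $\mathcal S(\cX,L_*,\gamma)>0$ of \citet{mzl}. They prove that under this condition GGD, started in $B(L_*,\gamma)$ with step sizes $s/\sqrt k$ and $s$ small enough, converges to $L_*$.

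We measure the quality of a guess $L$ by its \emph{advantage},
\[
\adv(L,L_*)=\frac{\tr(P_LP_{L_*})}{D}-\frac{d^2}{D^2},
\]
which has mean zero for a uniformly random $L$. Put $r=\min(d,D-d)$. We have $\tr(P_LP_{L_*})=d-\sum_j\sin^2\theta_j$, and at most $r$ of the angles are nonzero. Hence
\begin{equation}\label{eq:adv}
\adv(L,L_*)\ge\frac rD\Big(\cos^2\theta_1(L,L_*)-\frac rD\Big).
\end{equation}
For $0<\rho<1$, define $\bar\rho=\min(\rho,1-\rho)$ and the \emph{critical radius}
\[
\gamma_c(\rho)=\arccos\sqrt{\bar\rho}\ \in\ [\pi/4,\pi/2).
\]
Below this radius, every point of the basin is correlated with $L_*$, by \eqref{eq:adv}. We use this to build outliers whose energy decodes $L_*$ from the point at which it is evaluated. Above it, the basin contains a family of subspaces that imitates a uniformly random one, and this forces $L_*$ to show up in $\Sigma(\cX)$.

\subsection{Contribution of This Work}\label{sec:contrib}

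\begin{itemize}
\item \textbf{Identifiability.} Theorem~\ref{thm:ident} shows that stability singles out one subspace when $\gamma>\pi/4$. When $\gamma<\pi/4$, all coordinate subspaces can be stable at once, with any margin.

\item \textbf{The lower bound.} Our main result is Theorem~\ref{thm:hard}. For every $\gamma<\gamma_c(\rho)$ and every margin, achieving any constant advantage is NP-hard under randomized quasi-polynomial reductions. This is so even for unit-norm data for which $L_*$ is the unique global minimizer of the energy. Since $\gamma_c(\rho)\to\pi/2$ as $\rho\to0$, no fixed radius and margin make stability sufficient for efficient recovery.

\item \textbf{Sharpness.} Theorem~\ref{thm:easy} and Corollary~\ref{cor:easy} show that for $\gamma>\gamma_c(\rho)$, the top eigenspace of $\Sigma(\cX)$ lies in the basin. This requires $\mu\ge3$ in general and only $\mu\ge1$ when $\rho\ge5/6$. The total norm of the outliers may exceed $\cP$ by any factor $e^{o(D)}$.
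\end{itemize}

Thus $\gamma_c$ is the exact computational threshold for every $\rho$ and every margin $\mu\ge3$. For the original condition, $\mu=1$, it is the exact threshold when $\rho\ge5/6$. For $\mu=1$ and smaller $\rho$, we locate the threshold only up to a factor of $3$ in $\cos\gamma$.

\subsection{Paper Organization}\label{sec:org}

Section~\ref{sec:review} discusses related work and records some facts about geodesics. Section~\ref{sec:prescribe} explains how to prescribe the energy by choosing outliers, and settles identifiability. Section~\ref{sec:hard} proves the lower bound and Section~\ref{sec:easy} proves the matching upper bound. Section~\ref{sec:concl} lists open questions. Four supporting lemmas are proved in the appendix.

\subsection{Notation}\label{sec:not}

The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. The standard basis is $e_1,\dots,e_D$. When $L$ is understood, $Q_{aa}=\|Q_Le_a\|^2$. For a polynomial $p$, the sum of the absolute values of its coefficients is $\|p\|_1$. The vector $g$ is standard Gaussian in $\R^D$. The class RQP consists of the languages decided with one-sided error in randomized time $2^{\polylog n}$.

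\section{Background and Review of Previous Work}\label{sec:review}

Section~\ref{sec:prev} places our results in the literature and credits the tools that we borrow. Section~\ref{sec:geo} relates the alignment to values of the energy.

\subsection{Review of Previous Work}\label{sec:prev}

A survey of RSR is given by \citet{overview}. Conditions that compare a permeance with an alignment go back to the convex analysis of \citet{reaper}. Related conditions for subspaces of small codimension appear in \citet{zhu} and \citet{ding}.

The closest work concerns initialization. \citet{mzl} assume that $\|X_{\mathrm{out}}\|_2^2$ is at most a constant times $\sin(\gamma)\lambda_d(X_{\mathrm{in}}X_{\mathrm{in}}^T)$, where $X_{\mathrm{in}}$ and $X_{\mathrm{out}}$ are the data matrices. They also observe, for $d<D/2$, that a random start suffices when $\cos\gamma$ is of order $1/\sqrt{dD}$. This is smaller than $\cos\gamma_c$ by a factor of $d$. The stochastic analysis of \citet{private} keeps a separate PCA hypothesis. \citet{adversarial} initialize with the spherical PCA of \citet{locantore}, which on unit vectors is the method of Section~\ref{sec:easy}. Their guarantee for adversarial outliers needs an inlier-to-outlier ratio of order $d$. More recently, \citet{irls} proved that reweighted least squares converges from every start. Their assumptions include a bound on a smoothed alignment over the entire Grassmannian, so they do not decide what a bound on a ball can achieve.

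On the negative side, \citet{hardt} relate RSR below the inlier fraction $d/D$ to small set expansion. A sharp transition in the inlier fraction for Tyler's estimator is established by \citet{tyler}. \citet{clarkson} prove that minimizing $F$ is NP-hard, and \citet{lai} prove NP-hardness of polynomial optimization on $G(D,d)$. These hardness results make no promise about the landscape, and we know of no earlier computational lower bound under the stability condition. We argue by reduction. This matters for RSR, where the low-degree heuristic can give wrong predictions \citep{jia}.

The coding part of our proof is assembled from known ideas. These are arithmetization \citep{bfl}, certification of vanishing by polynomial division \citep{bs}, the low-degree test of \citet{rs}, and local list decoding along lines \citep{as,stv}. Using a checker to pick the correct member of a decoded list is due to \citet{tv}, and was developed further by \citet{hirahara}. Lemma~\ref{lem:density} is a quantitative form of the classical invertibility of the cosine transform on even polynomials \citep[see][Section~3.5]{schneider}. What we add is a way to turn a local decoder into outliers that are unaligned throughout a wide ball, together with the matching spectral bound.

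\subsection{Review of Geodesics on $G(D,d)$}\label{sec:geo}

Given unit vectors $v\in L$ and $u\perp L$, let $R_t=\exp(t(uv^T-vu^T))$ and $L(t)=R_tL$. We call $L(t)$ an \emph{elementary geodesic}. It satisfies $\theta_1(L(t),L)\le|t|$. Rotating one principal vector at a time joins $L_*$ to any $L$ by elementary geodesics of total length $\sum_j\theta_j$. This path stays within distance $\theta_1(L,L_*)$ of $L_*$.

The \emph{slope} of a smooth function at $L$ is its largest absolute derivative along an elementary geodesic through $L$. The derivative of $Q_{L(t)}$ at $t=0$ is $\dot Q=-(uv^T+vu^T)$, so
\begin{equation}\label{eq:nuc}
\textstyle\sum_a|\dot Q_{aa}|\le\|\dot Q\|_*=2.
\end{equation}
In particular, the slope of a function of $Q_{11},\dots,Q_{DD}$ is at most twice its largest absolute partial derivative.

If $x\notin L$, the derivative of $\|Q_{L(t)}x\|$ at $0$ is $-u^Txx^Tv/\|Q_Lx\|$. If $x\in L$, the derivative is zero whenever it exists. The Lipschitz function $F(L(t);\cY)$ therefore satisfies
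\begin{equation}\label{eq:lip}
\Big|\frac{d}{dt}F(L(t);\cY)\Big|\le\cA(\cY,L(t))\quad\text{for almost every }t.
\end{equation}
The next lemma is a converse. It lets us control the discontinuous alignment by approximating only the values of the energy.

\begin{lemma}\label{lem:semi}
For every $L$ and $\cY$ there is an elementary geodesic through $L$ such that
\[
\cA(\cY,L)\le\frac{F(L(t);\cY)-F(L;\cY)}{t}+\frac t2\sum_{x\in\cY}\|x\|\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Choose $u,v$ with $-u^T\mathcal G(L;\cY)v=\cA(\cY,L)$. For $x\notin L$, let $\xi=Q_Lx/\|Q_Lx\|$. Taylor's theorem gives
\[
\|Q_{L(t)}x\|=\|Q_LR_{-t}x\|\ge\xi^TR_{-t}x\ge\|Q_Lx\|-t\,\frac{u^Txx^Tv}{\|Q_Lx\|}-\frac{t^2}2\|x\|.
\]
For $x\in L$, we have $\|Q_{L(t)}x\|\ge0=\|Q_Lx\|$. Summing over $\cY$ proves the claim.
\end{proof}

\section{Prescribing the Landscape with Outliers}\label{sec:prescribe}

Uniformly distributed outliers add only a constant to the energy. By modulating their density, we can add a polynomial of either sign. Section~\ref{sec:synth} makes this precise, and Section~\ref{sec:ident} gives a first application.

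\subsection{From Polynomials to Datasets}\label{sec:synth}

For an even polynomial $p$ on $\R^D$, define $\hat p(L)=\E\,p(Q_Lg)$. For a coordinate subspace $L_*\in G(D,d)$, define
\[
\Psi_{L_*}(L)=\sum_{a:\,e_a\notin L_*}\sqrt{Q_{aa}}+\hat p(L).
\]
On $B(L_*,\gamma)$ we have $Q_{aa}\le\sin^2\gamma$ when $e_a\in L_*$, and $Q_{aa}\ge\cos^2\gamma$ otherwise. Thus $\Psi_{L_*}$ is smooth on this ball.

\begin{proposition}[Synthesis of Outliers]\label{prop:synth}
Let $p$ be an even polynomial with rational coefficients and degree at most $2k$, where $k\ge1$, and let $0<\eta<1$. There is a randomized algorithm, running in time polynomial in $(Dk)^k$, $\|p\|_1$, $1/\eta$ and the bit length of $p$, that outputs a positive integer $K$ and a dataset $\cX$ of rational unit vectors. With probability at least $1/2$, both of the following hold.
\begin{enumerate}
\item[(a)] For some constant $C_0$ and all $L\in G(D,d)$,
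\[
\Big|\frac{F(L;\cX)}K-C_0-\sum_a\sqrt{Q_{aa}}-\hat p(L)\Big|\le\eta^2.
\]
\item[(b)] Every coordinate subspace $L_*\in G(D,d)$ has $\cP=K$, and its inliers are $K$ copies of each $e_a\in L_*$. If $\gamma+\eta<\pi/2$ and $\Psi_{L_*}$ has slope at most $\eta$ on $B(L_*,\gamma+\eta)$, then $\cA_\gamma\le4\eta K$.
\end{enumerate}
\end{proposition}

The proof uses the following lemma, which is proved in Appendix~\ref{app:density}.

\begin{lemma}\label{lem:density}
For $p$ as above, there are an explicit polynomial $Y$ of degree at most $2k$ and an explicit positive integer $\Lambda\le(1+\|p\|_1)(Dk)^{O(k)}$ such that $|Y|\le\Lambda$ on the unit sphere and, for $x$ uniform on that sphere,
\[
\E\big[\|Q_Lx\|\,Y(x)\big]=\hat p(L)\qquad\text{for all }L\in G(D,d).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:synth}]
Let $\delta=\eta^2/(2\Lambda+D)$. Draw $2\Lambda K$ independent uniform unit vectors, and keep each vector $x$ with probability $(\Lambda+Y(x))/(2\Lambda)$. Call the result $\cC$. By Lemma~\ref{lem:density}, the mean of $F(L;\cC)/K$ is $C_0+\hat p(L)$, where $C_0=\Lambda\,\E\|Q_Lx\|$ does not depend on $L$.

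For fixed $L$, Hoeffding's inequality bounds the probability of a deviation larger than $\delta/4$ by $2\exp(-\delta^2K/(16\Lambda))$. Both $F(L;\cC)/K$ and its mean are $2\Lambda$-Lipschitz functions of $Q_L$ in the spectral norm. The projections have a $\delta/(16\Lambda)$-net of size at most $(48\Lambda/\delta)^{D^2}$. For some $K$ polynomial in $D$, $\Lambda$ and $1/\delta$, the deviation is therefore at most $\delta/2$ for all $L$, with probability at least $3/4$.

Move each point by at most $\delta/(4\Lambda)$ to a rational unit vector with no zero coordinate, using stereographic projection. Then
\begin{equation}\label{eq:unif}
|F(L;\cC)/K-C_0-\hat p(L)|\le\delta\qquad\text{for all }L.
\end{equation}
Carrying out the sampling with polynomially many bits of precision changes the failure probability negligibly.

Let $\cX$ consist of $\cC$ and $K$ copies of every $e_a$. Part (a) follows from \eqref{eq:unif}. No point of $\cC$ lies in a proper coordinate subspace, which gives the first statement in (b). It also shows that $F(\cdot\,;\Xout)/K$ is uniformly within $\delta$ of $C_0+\Psi_{L_*}$. For $L\in B(L_*,\gamma)$, apply Lemma~\ref{lem:semi} with $t=\eta/(2\Lambda+D)$. The geodesic stays in $B(L_*,\gamma+\eta)$ up to time $t$, so
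\[
\frac{\cA(\Xout,L)}K\le\eta+\frac{2\delta}t+\frac t2(2\Lambda+D)=\frac72\eta.\qedhere
\]
\end{proof}

\subsection{Identifiability under Stability}\label{sec:ident}

\begin{theorem}[Identifiability Threshold]\label{thm:ident}
Let $1\le d<D$. If $\gamma>\pi/4$, then a dataset has at most one $(\gamma,1)$-stable subspace in $G(D,d)$. If $\gamma<\pi/4$, then for every $\mu\ge1$ there is a dataset of unit vectors for which all $\binom Dd$ coordinate subspaces are $(\gamma,\mu)$-stable.
\end{theorem}

\begin{proof}
We first recall the descent estimate of \citet{mzl}. Let $L_*$ be $(\gamma,1)$-stable and let $0<\theta=\theta_1(L,L_*)<\gamma$. Take principal vectors $v\in L$ and $y\in L_*$ for this angle, and write $y=\cos(\theta)v+\sin(\theta)u$ with $u\perp L$. Every inlier satisfies $u^Txx^Tv=\sin\theta\cos\theta\,(y^Tx)^2$ and $\|Q_Lx\|\le\sin(\theta)\|x\|$. Inliers that lie in $L$ have $y^Tx=0$. Hence
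\begin{equation}\label{eq:push}
u^T\mathcal G(L;\cX)v\ge\cos(\theta)\,\cP-\cA_\gamma>0.
\end{equation}

Suppose that $L_1\ne L_2$ are both stable and $\gamma>\pi/4$. Let $L$ be spanned by the bisectors of their pairs of principal vectors. Its distance from each is $\theta_1(L_1,L_2)/2\le\pi/4$. Then \eqref{eq:push} holds for $L_1$ with some pair $(u,v)$, and for $L_2$ with the pair $(-u,v)$. This is a contradiction.

Now let $\gamma<\pi/4$. Choose $\eta>0$ with $\gamma'=\gamma+\eta<\pi/4$ and $4\mu\eta<\cos\gamma$. The intervals $[0,\sin^2\gamma']$ and $[\cos^2\gamma',1]$ are disjoint. So there is a rational polynomial $\psi(t)=\sum_j\psi_jt^j$ with $|\psi'(t)|\le\eta/2$ on the first and $|\psi'(t)+1/(2\sqrt t)|\le\eta/2$ on the second. The polynomial $p(z)=\sum_{a,j}\psi_jz_a^{2j}/(2j-1)!!$ has $\hat p(L)=\sum_a\psi(Q_{aa})$. By \eqref{eq:nuc}, $\Psi_{L_*}$ has slope at most $\eta$ on $B(L_*,\gamma')$ for every coordinate subspace $L_*$. Proposition~\ref{prop:synth}(b) completes the proof.
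\end{proof}

\section{Hardness below the Critical Radius}\label{sec:hard}

In this section, an algorithm receives $\cX$ and $d$, and returns a rational basis of a subspace $\hat L\in G(D,d)$.

\begin{theorem}[Hardness of Finding a Stable Subspace]\label{thm:hard}
Fix $0<\rho<1$, $0<\gamma<\gamma_c(\rho)$, $\mu\ge1$ and $\epsilon>0$. There is a constant $C$ with the following property. Consider the inputs for which
\begin{enumerate}
\item[(i)] $|d/D-\rho|\le\epsilon$, and $\cX$ consists of at most $2^{(\log D)^C}$ rational unit vectors;
\item[(ii)] $F(\cdot\,;\cX)$ has a unique global minimizer $L_*$ on $G(D,d)$;
\item[(iii)] $L_*$ is $(\gamma,\mu)$-stable and has $\cP\ge1$.
\end{enumerate}
Suppose that a randomized polynomial-time algorithm achieves $\adv(\hat L,L_*)\ge\epsilon$ with probability at least $1/2$ on all such inputs with $D$ large. Then $\mathrm{NP}\subseteq\mathrm{RQP}$.
\end{theorem}

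By \eqref{eq:adv} with $\epsilon$ small, the same conclusion holds for an algorithm that returns any point of $B(L_*,\gamma)$.

The idea is as follows. The data contain all the coordinate vectors, and the further outliers must cancel the pull of exactly those $e_a$ that are not in $L_*$. In Theorem~\ref{thm:ident}, the value of $Q_{aa}$ told us whether to cancel. Beyond $\pi/4$ it no longer does. We instead let the coordinates of $L_*$ spell an encoded solution of a formula. By \eqref{eq:adv}, the diagonal of $Q_L$ is a noisy copy of this codeword everywhere in the basin. A low-degree polynomial, which can be written down without knowing the solution, then decodes each bit from that diagonal.

\subsection{Two Lemmas}

The first lemma supplies the decoding polynomials. Its proof is in Appendix~\ref{app:decode}.

\begin{lemma}[Decoding Polynomials]\label{lem:decode}
Fix rationals $\rho,\epsilon\in(0,1)$. Given a 3-CNF formula on $n$ variables, with $n$ large, one can compute the following in time $2^{\polylog n}$:
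\begin{itemize}
\item an integer $m$ with $n\le m\le2^{\polylog n}$, and a number $\omega=1-\rho+o(1)$ with $\omega m$ an integer;
\item rational multilinear polynomials $V_1,\dots,V_m:[0,1]^m\to[0,1]$ of degree at most $k=\polylog n$, with $\|V_i\|_1\le3^k$.
\end{itemize}
Suppose that the formula has exactly one satisfying assignment. Then there is a word $c\in\{0,1\}^m$ with $\omega m$ ones, from which that assignment can be computed in time polynomial in $m$, such that the following holds. With $\zeta=m^{-2}$ and $\corr(y)=\frac1m\sum_iy_i(c_i-\omega)$, for all $i$ and all $y\in[0,1]^m$,
\begin{align}
V_i(y)&\le c_i+\zeta,\label{eq:sound}\\
|V_i(y)-c_i|&\le\zeta\qquad\text{if }\corr(y)\ge\epsilon.\label{eq:complete}
\end{align}
\end{lemma}

A product of diagonal entries of $Q_L$ need not have the form $\hat p$. The second lemma shows that products of averages over long blocks nearly do. Let $D=mT$ and split the coordinates into blocks $E_1,\dots,E_m$ of size $T$. Let $i(a)$ be the index of the block containing $a$, and set
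\[
y_i(L)=\frac1T\sum_{a\in E_i}Q_{aa}.
\]
The proof is in Appendix~\ref{app:wick}.

\begin{lemma}\label{lem:wick}
For $j\ge1$, $l\ge0$ and block indices $i_0,\dots,i_l$, let
\[
p_0(z)=\frac1{(2j-1)!!}\sum_{a\in E_{i_0}}z_a^{2j}\ \prod_{h=1}^l\Big(\frac1T\sum_{b\in E_{i_h}}z_b^2\Big).
\]
Then $\hat p_0(L)-\sum_{a\in E_{i_0}}Q_{aa}^j\prod_{h=1}^ly_{i_h}(L)$ has slope at most $(2j+2l)^{j+l+1}/T$ everywhere on $G(D,d)$.
\end{lemma}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Decreasing $\epsilon$ strengthens the statement, and $\gamma_c$ is continuous. We may therefore assume that $\rho$ and $\epsilon$ are rational and that, for some $\gamma'\in(\gamma,\gamma_c(\rho))$,
\[
3\epsilon\le\bar\rho\,(\cos^2\gamma'-\bar\rho).
\]
Fix a rational $\eta>0$ with $\eta\le\gamma'-\gamma$, $\eta\le\sin(\gamma)/10$ and $4\mu\eta<\cos\gamma$. Let
\[
\phi(t)=t\sum_{j=0}^{J-1}\binom{2j}j4^{-j}(1-t)^j.
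\]
The sum is a Taylor polynomial of $t^{-1/2}$ at $1$. Thus $0\le\phi(t)\le\sqrt t$ on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. Fix $J$ so large that $|\phi'(t)-1/(2\sqrt t)|\le\eta/8$ on $[\cos^2\gamma',1]$. None of these choices depends on the formula. Below, $n$ is sufficiently large.

\medskip\noindent\emph{Step 1: the dataset.}
Given a formula, apply Lemma~\ref{lem:decode}. Set $D=mT$ and $d=(1-\omega)D$, and define
\[
H(L)=\sum_{a=1}^DV_{i(a)}(y(L))\,\phi(Q_{aa}).
\]
This is a linear combination of the expressions $\sum_{a\in E_{i_0}}Q_{aa}^j\prod_{h=1}^ly_{i_h}$ with $1\le j\le J$ and $l\le k$. The absolute values of the coefficients sum to at most $m3^k\|\phi\|_1$, whatever $T$ is. By Lemma~\ref{lem:wick}, a choice $T=2^{\polylog n}$ yields an even polynomial $p$ such that
\begin{equation}\label{eq:rem}
\hat p+H\ \text{ has slope at most }\eta/2\text{ on }G(D,d).
\end{equation}
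It has degree at most $2(J+k)$, and $\|p\|_1\le Tm3^k\|\phi\|_1$. Apply Proposition~\ref{prop:synth} to $p$ and $\eta$ to obtain $\cX$ and $K$. The whole construction takes time $2^{\polylog n}$. Since $D\ge n$, property (i) holds for a suitable $C$.

Assume from now on that the formula has exactly one satisfying assignment, and that the conclusions of Proposition~\ref{prop:synth} hold. Define
\[
L_*=\Sp\{e_a:c_{i(a)}=0\}\in G(D,d).
\]
Then $y(L_*)=c$. Since $\tr Q_L=\omega D$, every $L\in G(D,d)$ satisfies
\begin{equation}\label{eq:corr}
\corr(y(L))=\frac{\tr(Q_LQ_{L_*})}D-\omega^2=\adv(L,L_*).
\end{equation}

\medskip\noindent\emph{Step 2: stability.}
Let $L\in B(L_*,\gamma')$ and $y=y(L)$. By \eqref{eq:adv} and \eqref{eq:corr}, $\corr(y)\ge2\epsilon$. Resetting one coordinate of $y$ to $0$ or $1$ changes $\corr(y)$ by at most $1/m\le\epsilon$. Multilinearity and \eqref{eq:complete} now give
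\[
|V_j(y)-c_j|\le\zeta\quad\text{and}\quad|\partial_iV_j(y)|\le2\zeta\qquad\text{for all }i,j.
\]
Consider $\sum_ac_{i(a)}\sqrt{Q_{aa}}-H$ as a function of the diagonal entries. For $a\in E_i$, its partial derivative in $Q_{aa}$ is
\[
c_i\Big(\frac1{2\sqrt{Q_{aa}}}-\phi'(Q_{aa})\Big)+(c_i-V_i(y))\,\phi'(Q_{aa})-\frac1T\sum_{b=1}^D\partial_iV_{i(b)}(y)\,\phi(Q_{bb}),
\]
where the first term is absent if $c_i=0$. Its absolute value is at most
\[
\eta/8+\zeta\max_{[0,1]}|\phi'|+2m\zeta\le\eta/4.
\]
By \eqref{eq:nuc} and \eqref{eq:rem}, $\Psi_{L_*}$ has slope at most $\eta$ on $B(L_*,\gamma')$. Proposition~\ref{prop:synth}(b) gives $\cP=K$ and $\cA_\gamma\le4\eta K$. This proves (iii).

\medskip\noindent\emph{Step 3: global optimality.}
Let $L\ne L_*$ and put $\Theta=\sum_j\sin\theta_j(L,L_*)=\|Q_LP_{L_*}\|_*$. The nuclear norm is at most the sum of the column norms. Together with $\tr Q_L=\omega D$, this gives
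\begin{equation}\label{eq:theta}
\sum_{c_{i(a)}=0}\sqrt{Q_{aa}}\ge\Theta,\qquad
\sum_{c_{i(a)}=0}Q_{aa}=\sum_{c_{i(a)}=1}(1-Q_{aa})=\sum_j\sin^2\theta_j\le\Theta.
\end{equation}
The path of elementary geodesics from $L_*$ to $L$ has length at most $\pi\Theta/2$. If $L\in B(L_*,\gamma)$, then \eqref{eq:lip} and Step 2 give
\[
F(L;\cX)-F(L_*;\cX)\ge K\Theta-4\eta K\cdot\pi\Theta/2>0.
\]

Suppose instead that $L\notin B(L_*,\gamma)$, so that $\Theta\ge\sin\gamma\ge10\eta$. Let $y=y(L)$, and let $Y\in\{0,1\}^m$ have independent entries with means $y_i$. Multilinearity gives $V_i(y)=\E V_i(Y)$. By \eqref{eq:sound}, and by \eqref{eq:complete} at the point $c$, we always have $V_i(Y)\le V_i(c)+2\zeta$. Moreover, $\Pr(Y\ne c)\le\sum_i|y_i-c_i|\le2\Theta/T$ by \eqref{eq:theta}. Hence
\[
V_i(y)\le V_i(c)+4\zeta\Theta/T.
\]
Put $\cE(L)=\sum_a\sqrt{Q_{aa}}-H(L)$. We use $\phi(t)\le\sqrt t$, with equality at $0$ and $1$, and then \eqref{eq:theta}:
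\begin{align*}
\cE(L)-\cE(L_*)&\ge\sum_a\big(1-V_{i(a)}(c)\big)\big(\sqrt{Q_{aa}}-c_{i(a)}\big)-4m\zeta\Theta\\
&\ge(1-\zeta)\Theta-\zeta\Theta-4m\zeta\Theta\ \ge\ \Theta/2.
\end{align*}
Proposition~\ref{prop:synth}(a) and \eqref{eq:rem} now yield
\[
\frac{F(L;\cX)-F(L_*;\cX)}K\ge\frac\Theta2-\frac{\pi\eta\Theta}4-2\eta^2>0.
\]
This proves (ii).

\medskip\noindent\emph{Step 4: solving the formula.}
Run the assumed algorithm on $\cX$. If $\adv(\hat L,L_*)\ge\epsilon$, then rounding the numbers $V_i(y(\hat L))$ gives $c$, by \eqref{eq:corr} and \eqref{eq:complete}. Thus we find the satisfying assignment of a uniquely satisfiable formula in time $2^{\polylog n}$, with probability at least $1/4$.

\citet{vv} give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable ones uniquely satisfiable with inverse polynomial probability. Its output can be put in 3-CNF without changing the number of solutions. Compose it with the procedure above, repeat polynomially many times, and accept only if a satisfying assignment is found. This places SAT in RQP.
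\end{proof}

\section{Spectral Initialization above the Critical Radius}\label{sec:easy}

We now show that the radius in Theorem~\ref{thm:hard} cannot be increased. Let $L_\Sigma$ be the span of the top $d$ eigenvectors of $\Sigma(\cX)$. Section~\ref{sec:det} gives a deterministic guarantee for $L_\Sigma$, and Section~\ref{sec:match} compares it with the lower bound.

\subsection{A Deterministic Guarantee}\label{sec:det}

\begin{theorem}[Initialization from Stability]\label{thm:easy}
Let $D\ge3$ and suppose that $\beta=(D/r)\cos^2\gamma<1$. If
\begin{equation}\label{eq:easy}
\cP>\Big(2+\frac r{D-r}\Big)\Big(1+\frac2{D-d}\Big)\bigg(\sqrt{\frac Dd}\,\cA_\gamma+D\,(\beta e^{1-\beta})^{r/2}\sum_{x\in\Xout}\|x\|\bigg),
\end{equation}
then $L_\Sigma\in B(L_*,\pi/4)\subset B(L_*,\gamma)$. Moreover, the $d$th eigengap of $\Sigma(\cX)$ is at least the difference between the two sides of \eqref{eq:easy}.
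\end{theorem}

The proof averages the outlier gradient over a random subspace that almost always lies in the ball. The outliers may outweigh the inliers enormously, so we need to compute this average exactly.

Let $U=L_*$ if $d\le D-d$, and $U=L_*^\perp$ otherwise. Put $r'=D-r$ and identify $U\oplus U^\perp$ with $\R^r\oplus\R^{r'}$. Draw $\theta\in[0,\pi/2]$ with $\cos^2\theta\sim\Beta(r/2,r'/2)$. Independently, draw a uniformly random $r'\times r$ matrix $R$ with orthonormal columns. Define
\[
W=\{(\cos(\theta)u,\ \sin(\theta)Ru):u\in\R^r\}.
\]
All principal angles between $W$ and $U$ equal $\theta$. The following lemma is proved in Appendix~\ref{app:iso}.

\begin{lemma}\label{lem:iso}
Let $x=(x_1,x_2)$ be a unit vector and let $\sigma=(r'-r)/(r'-1)$. Then $t=\|P_Wx\|^2$ has the law $\Beta(r/2,r'/2)$. The two diagonal blocks of $\E[Q_Wxx^TP_W\mid t]$ are $t(1-t)$ times
\[
x_1x_1^T-\frac{\|x_2\|^2}{r'}I\qquad\text{and}\qquad\Big(1+\frac\sigma{r'}\Big)x_2x_2^T-\frac{\|x_1\|^2+\sigma\|x_2\|^2}{r'}I.
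\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Let $L=W$ if $U=L_*$, and $L=W^\perp$ otherwise. Then $\theta_1(L,L_*)=\theta$. The lower tail bound for this Beta law \citep[Lemma~2.2]{dg} states that
\[
\Pr(\theta\ge\gamma)=\Pr(\cos^2\theta\le\beta r/D)\le(\beta e^{1-\beta})^{r/2}.
\]
By Lemma~\ref{lem:iso}, $\tau=\|P_Lx\|^2$ has the law $\Beta(d/2,(D-d)/2)$ for every unit vector $x$. Put $\kappa=\E[\tau\sqrt{1-\tau}]$. Then $\kappa=(d/D)\,\E\sqrt Z$ with $Z\sim\Beta((D-d)/2,d/2+1)$. H\"older's inequality, in the form $(\E\sqrt Z)^2\ge(\E Z)^3/\E Z^2$, gives
\[
\kappa\ge\frac dD\sqrt{\frac{D-d}D}\ \frac{D-d}{D-d+2}.
\]

Write $\mathcal G=\mathcal G(L;\Xout)$. For a fixed unit vector $v$, we have $|v^T\mathcal Gv|\le\|\mathcal G\|_2\|Q_Lv\|\|P_Lv\|$. The product $\|Q_Lv\|\|P_Lv\|$ is at most $1/2$, and its mean is at most $\sqrt{d(D-d)}/D$. Also, $\|\mathcal G\|_2\le\cA_\gamma$ when $\theta<\gamma$, and $\|\mathcal G\|_2\le\sum_{\Xout}\|x\|$ always. Since $d^2(D-d)\ge D/4$, these bounds give
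\begin{equation}\label{eq:Gamma}
\frac{|v^T(\E\mathcal G)v|}\kappa\le\Gamma:=\Big(1+\frac2{D-d}\Big)\bigg(\sqrt{\frac Dd}\,\cA_\gamma+D(\beta e^{1-\beta})^{r/2}\sum_{\Xout}\|x\|\bigg).
\end{equation}

Let $M_1$ and $M_2$ be the diagonal blocks of $\Sigma(\Xout)$, and put $\bar m=\tr(M_2)/r'$. The matrix $Q_Lxx^TP_L$ is $Q_Wxx^TP_W$ or its transpose. For unit $x$, we have $t(1-t)/\|Q_Lx\|=\tau\sqrt{1-\tau}$. Apply Lemma~\ref{lem:iso} to each normalized outlier and sum with weights $\|x\|$. For unit vectors $v_1\in U$ and $v_2\in U^\perp$, inequality \eqref{eq:Gamma} becomes
\[
|v_1^TM_1v_1-\bar m|\le\Gamma,\qquad
\Big|\Big(1+\frac\sigma{r'}\Big)v_2^TM_2v_2-\frac{\tr M_1}{r'}-\sigma\bar m\Big|\le\Gamma.
\]
The first bound implies $|\tr M_1-r\bar m|\le r\Gamma$. Since $r/r'+\sigma=1+\sigma/r'$, the second then implies $|v_2^TM_2v_2-\bar m|\le(1+r/r')\Gamma$. Consequently, for all unit vectors $v\in L_*$ and $u\perp L_*$,
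\[
v^T\Sigma(\cX)v-u^T\Sigma(\cX)u\ge\cP-(2+r/r')\Gamma>0.
\]
The claim about the eigengap follows from the Courant--Fischer theorem.

The angle bound is the $\tan2\theta$ phenomenon of \citet{dk}, and we include the short argument. Choose $\lambda$ so that $B=\Sigma(\cX)-\lambda I$ is positive definite on $L_*$ and negative definite on $L_*^\perp$. With $S=P_{L_*}-Q_{L_*}$, we get $SB+BS\succ0$. Let the columns of $V$ be the top $d$ eigenvectors, so that $BV=V\Lambda$ with $\Lambda\succ0$ diagonal. The matrix $A=V^TSV$ satisfies $A\Lambda+\Lambda A\succ0$. Therefore
\[
A=\int_0^\infty e^{-s\Lambda}(A\Lambda+\Lambda A)e^{-s\Lambda}\,ds\succ0.
\]
This says that $\|P_{L_*}v\|^2>1/2$ for every unit $v\in L_\Sigma$. Finally, $\gamma>\pi/4$ because $\cos^2\gamma<r/D\le1/2$.
\end{proof}

\subsection{Comparison with the Lower Bound}\label{sec:match}

\begin{corollary}[Sharpness of the Critical Radius]\label{cor:easy}
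Fix $0<\rho<1$, $\gamma_c(\rho)<\gamma<\pi/2$ and $\mu\ge1$. Consider datasets with $D\to\infty$ and $d/D\to\rho$, for which $L_*$ is $(\gamma,\mu)$-stable and $\sum_{\Xout}\|x\|\le e^{o(D)}\cP$. Suppose that at least one of the following holds:
\[
\mu\ge3,\qquad\rho\ge5/6,\qquad\cos\gamma<\tfrac13\cos\gamma_c(\rho).
\]
Then $L_\Sigma\in B(L_*,\pi/4)\subset B(L_*,\gamma)$ for all large $D$.
\end{corollary}

\begin{proof}
The number $\beta$ converges to a limit below $1$, so the last term in \eqref{eq:easy} is $o(\cP)$. Since $\cA_\gamma<\cos(\gamma)\cP/\mu$, condition \eqref{eq:easy} holds for large $D$ whenever
\[
\mu>\mu_0:=\Big(2+\frac{\bar\rho}{1-\bar\rho}\Big)\frac{\cos\gamma}{\sqrt\rho}.
\]
We have $\mu_0\le3\cos\gamma/\cos\gamma_c(\rho)$, which covers the first and third cases. If $\rho\ge5/6$, then $\mu_0<(2+\frac15)/\sqrt5<1$.
\end{proof}

The inputs of Theorem~\ref{thm:hard} satisfy $\sum_{\Xout}\|x\|\le2^{(\log D)^C}\cP$. The two results therefore apply to the same class of datasets, on opposite sides of $\gamma_c$. Above $\gamma_c$, the eigengap is a constant multiple of $\cP$ or more, so a point of the basin can be computed in polynomial time. From there the convergence theorem of \citet{mzl} applies.

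\section{Conclusion}\label{sec:concl}

A basin of attraction can be wide, unique and centered at the global minimizer, and still be out of reach of efficient algorithms. For the least absolute deviations energy, this happens up to the radius $\arccos\sqrt{\min(d,D-d)/D}$. Below that radius, the theory of \citet{mzl} needs some hypothesis beyond stability, whichever algorithm replaces PCA or GGD, unless $\mathrm{NP}\subseteq\mathrm{RQP}$. Above it, stability with margin $3$ already provides an initialization, as long as the outlier mass is subexponential.

Two questions remain. The first is whether $\gamma_c$ is also the exact threshold for margin $1$ when $\rho<5/6$. The second concerns the hard instances. They have quasi-polynomially many points in $D$, a vanishing fraction of inliers, and inliers that repeat $d$ directions. We do not know whether hardness persists up to $\gamma_c$ with polynomially many points, or with inliers in general position.

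\appendix
\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{lem:density}}\label{app:density}

Write $Q=Q_L$ and $b=(D-d)/2$. The number $\chi=\E\|Qg\|\ge1/2$ does not depend on $L$. For $z\in\R^D$, let $s=\|Qz\|^2/2$. The variable $\|Q(g+z)\|^2$ is chi-squared with $2b+2i$ degrees of freedom, where $i$ is Poisson with mean $s$. Kummer's transformation gives
\[
\E\|Q(g+z)\|=\chi e^{-s}\,{}_1F_1(b+\tfrac12;b;s)=\chi\,{}_1F_1(-\tfrac12;b;-s)=\sum_{j\ge0}\ell_j\frac{s^j}{j!},
\qquad\ell_j=\chi\frac{(-1)^j(-\frac12)_j}{(b)_j},
\]
where $(\cdot)_j$ is the rising factorial. Since $|(-\frac12)_j|\ge1/4$, we have $|\ell_j|\ge(D+k)^{-k}/8$ for $j\le k$.

Let $\He_\alpha$ denote the Hermite polynomials, defined by $e^{z^Tx-\|z\|^2/2}=\sum_\alpha\He_\alpha(x)z^\alpha/\alpha!$. Then
\[
\E\|Q(g+z)\|=\sum_\alpha\frac{z^\alpha}{\alpha!}\,\E\big[\|Qg\|\He_\alpha(g)\big],\qquad
\frac{s^j}{j!}=\sum_{|\alpha|=2j}\frac{z^\alpha}{\alpha!}\,\E(Qg)^\alpha.
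\]
The second identity is the part of degree $2j$ in $\E e^{z^TQg}=e^s$. Comparing coefficients gives
\[
\E\big[\|Qg\|\He_\alpha(g)\big]=\ell_j\,\E(Qg)^\alpha\qquad\text{for }|\alpha|=2j.
\]
Write $g=\varrho x$, where $\varrho=\|g\|$ is independent of the uniform unit vector $x$. For $p(z)=\sum_\alpha p_\alpha z^\alpha$, the polynomial
\[
Y(x)=\sum_\alpha\frac{p_\alpha}{\ell_{|\alpha|/2}}\,\E_\varrho\big[\varrho\He_\alpha(\varrho x)\big]
\]
satisfies the required identity. Finally, $\|\He_\alpha\|_1\le(2k)!$, so $|\He_\alpha(\varrho x)|\le(2k)!(1+\varrho)^{2k}$. The bound on $Y$ follows from $\E\varrho^{2j}=D(D+2)\cdots(D+2j-2)$.\qed

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

Adding variables that are fixed by unit clauses, we may assume that $n=2^\nu$. Index the variables by $\{0,1\}^\nu$ and let $s=3\nu+3$. Allowing repeated literals, encode the clause $(X_{u_1}=b_1)\vee(X_{u_2}=b_2)\vee(X_{u_3}=b_3)$ by $\xi=(u_1,u_2,u_3,b_1,b_2,b_3)\in\{0,1\}^s$. Add the tautology $(u,u,u,0,1,1)$ for every $u$.

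Let $\Delta=3s$. Let $\F$ be the field of order $q$, where $q$ is the least prime above $10^6(\Delta+2)^4/\epsilon^2$. Thus $q=\polylog n$. Let $\Phi$ be the multilinear polynomial over $\F$ that equals the indicator of the set of clauses on $\{0,1\}^s$.

\medskip\noindent\emph{Step 1: a unique certificate.}
Call a polynomial $f(\tau,\xi)$ on $\F\times\F^s$ of total degree at most $\Delta$ a \emph{certificate} if it and the polynomials $B_j=f(j,\cdot)$ satisfy the following.
\begin{enumerate}
\item[(C1)] The degree of $f$ in $\tau$ is at most $s$. The polynomial $B_0$ is multilinear and depends only on $u_1$. For $1\le j\le s$, $B_j$ has degree at most $1$ in each of $\xi_1,\dots,\xi_{j-1}$.
\item[(C2)] With $A(u)=B_0(u,0,\dots,0)$,
\[
\Phi(\xi)\prod_{l=1}^3(A(u_l)-b_l)=\sum_{j=1}^s(\xi_j^2-\xi_j)B_j(\xi).
\]
\end{enumerate}
Evaluating (C2) at the tautologies shows that $A$ is Boolean on $\{0,1\}^\nu$. Evaluating it at the other clauses shows that $A$ is the multilinear extension of a satisfying assignment.

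Conversely, let $A$ be such an extension. Divide the left side of (C2) by $\xi_1^2-\xi_1$, divide the remainder by $\xi_2^2-\xi_2$, and so on. The last remainder is multilinear and vanishes on $\{0,1\}^s$, so it is zero. The quotients obey (C1) and have total degree at most $2s$. Interpolating in $\tau$ gives a certificate. The degree conditions force $B_1,\dots,B_s$ to be these quotients, and force $f$ to be this interpolant. Certificates are therefore in bijection with satisfying assignments.

In the analysis below, $f_*$ is the unique certificate. The decoder that we construct depends only on the formula.

\medskip\noindent\emph{Step 2: the codeword.}
Fix $I\subset\F$ of size $\lfloor(1-\rho)q\rfloor$. Let $\omega=|I|/q$ and $m=q^{s+3}$. Index the $m$ positions by $(z,\alpha,\beta)\in\F^{s+1}\times\F\times\F$, and define
\[
c(z,\alpha,\beta)=\mathbf 1[\alpha f_*(z)+\beta\in I].
\]
This word has $\omega m$ ones. By pairwise independence, the functions $\chi_a(\alpha,\beta)=\mathbf 1[\alpha a+\beta\in I]-\omega$, for $a\in\F$, are orthogonal under the uniform measure. They are nonzero and have norm at most $1$. In particular, $f_*$ and the assignment can be read from $c$.

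For a word $Y\in\{0,1\}^m$, let $S(z,a)=\E_{\alpha,\beta}[Y(z,\alpha,\beta)\chi_a(\alpha,\beta)]$. Bessel's inequality and the definition of $\corr$ give
\begin{equation}\label{eq:bessel}
\sum_aS(z,a)^2\le1,\qquad\corr(Y)=\E_zS(z,f_*(z)).
\end{equation}

\medskip\noindent\emph{Step 3: candidate functions.}
The \emph{list} of a line in $\F^{s+1}$ consists of the polynomials $h$ of degree at most $\Delta$ on that line for which $S(z,h(z))$ has average at least $\epsilon/4$. Suppose that a list has $l$ members, and let $l(z,a)$ of them take the value $a$ at $z$. Distinct members agree in at most $\Delta$ points. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, with $z$ ranging over the line,
\[
\frac{l\epsilon}4\le\frac1q\sum_{z,a}S(z,a)\,l(z,a)\le\Big(\frac1q\sum_{z,a}l(z,a)^2\Big)^{1/2}\le\Big(l+\frac{l^2\Delta}q\Big)^{1/2}.
\]
Since $\Delta/q\le\epsilon^2/32$, it follows that $l\le32/\epsilon^2$.

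For $o\in\F^{s+1}$ and $a\in\F$, define $g_{o,a}(z)=h(z)$, where $h$ is the first member of the list of the line through $o$ and $z$ that has $h(o)=a$. Set $g_{o,a}(z)=0$ if $z=o$ or if there is no such member. One value of $g_{o,a}$ can be computed from $q^3$ entries of $Y$, by exhaustive search in time $2^{\polylog n}$.

Suppose that $\corr(Y)\ge\epsilon/2$, and let $o$ and $z$ be independent and uniform. The points $o+t(z-o)$, $t\in\F$, are pairwise independent and uniform. By Chebyshev's inequality, the restriction of $f_*$ is missing from the list with probability at most $16/(\epsilon^2q)$. Given the line, $o$ is uniform on it. So another member agrees with $f_*$ at $o$ with probability at most $32\Delta/(\epsilon^2q)$. Including the event $z=o$, we obtain
\[
\Pr_{o,z}\big[g_{o,f_*(o)}(z)\ne f_*(z)\big]\le\frac{50\Delta}{\epsilon^2q}.
\]
Put $\delta_0=1/(100(\Delta+2)^2)$, and measure the distance between functions by the fraction of points where they differ. By Markov's inequality, with probability at least $0.9$ over $o$,
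\begin{equation}\label{eq:close}
g_{o,f_*(o)}\text{ is within distance }\frac{\delta_0}{4(\Delta+2)}\text{ of }f_*.
\end{equation}

\medskip\noindent\emph{Step 4: selecting the certificate.}
For a function $h:\F^{s+1}\to\F$, let $\rej(h)$ be the probability, over independent uniform $z$ and $w$, that
\begin{equation}\label{eq:diff}
\sum_{i=0}^{\Delta+1}(-1)^i\binom{\Delta+1}ih(z+iw)\ne0.
\end{equation}
We use the following theorem of \citet{rs}. Over a prime field with $q\ge\Delta+2$, if $\rej(h)\le1/(2(\Delta+2)^2)$, then $h$ is within distance $2\rej(h)$ of a polynomial of total degree at most $\Delta$.

To decode the position $(z,\alpha,\beta)$, choose $o$ at random and do the following for each $a\in\F$.
\begin{enumerate}
\item Estimate $\rej(g_{o,a})$ to within $\delta_0/4$ by sampling, and discard $a$ if the estimate exceeds $\delta_0/2$. A surviving function is within $2\delta_0$ of a unique polynomial $f_a$ of degree at most $\Delta$. A function that satisfies \eqref{eq:close} has $\rej\le\delta_0/4$, so it survives, with $f_a=f_*$.

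\item Whenever a value of $f_a$ is needed, set the sum in \eqref{eq:diff} to zero for $h=g_{o,a}$ and a random $w$, and solve for the term $i=0$. The result is correct with probability at least $1-2\delta_0(\Delta+1)\ge0.9$. Repeat and take the majority.

\item Test whether $f_a$ is a certificate. Since $q>\Delta$, the degree in one variable is at most $e$ exactly when the finite difference of order $e+1$ in that variable vanishes. Thus (C1) and (C2) amount to $O(s^2)$ polynomial identities of degree at most $4\Delta$. Each can be evaluated at a point from $O(s)$ values of $f_a$. By the Schwartz--Zippel lemma, a false identity is detected at a random point with probability at least $1-4\Delta/q$.
\end{enumerate}
Output $\mathbf 1[\alpha f_a(z)+\beta\in I]$ for the first $a$ that passes, and output $0$ if none passes.

With $\polylog n$ repetitions, all estimates, evaluations and tests are simultaneously correct with probability at least $0.9$. On that event, only $f_*$ can pass. Hence, for every $Y$, the output at position $i$ is at most $c_i$ with probability at least $0.9$. If $\corr(Y)\ge\epsilon/2$, the output equals $c_i$ with probability at least $0.8$. Taking the majority of $O(\log m)$ independent runs reduces both error probabilities to $\zeta/2$. The final decoder reads at most $k=\polylog n$ entries, draws $\polylog n$ random field elements, and runs in time $2^{\polylog n}$.

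\medskip\noindent\emph{Step 5: the polynomials.}
Let $V_i(y)$ be the probability that the decoder outputs $1$ at position $i$ when the entries $Y_j$ are independent with means $y_j$. For fixed random choices, the decoder is a decision tree of depth at most $k$, and we may assume that no path reads an entry twice. Each accepting leaf contributes a product of factors $y_j$ and $1-y_j$. Induction on the depth shows that their sum is multilinear, has degree at most $k$, and has coefficient norm at most $3^k$. Averaging over all random choices preserves these properties and computes $V_i$ in time $2^{\polylog n}$.

Inequality \eqref{eq:sound} follows from Step 4. If $\corr(y)\ge\epsilon$, Hoeffding's inequality gives $\corr(Y)\ge\epsilon/2$ except with probability $e^{-\epsilon^2m/2}\le\zeta/2$. This proves \eqref{eq:complete}.\qed

\subsection{Proof of Lemma~\ref{lem:wick}}\label{app:wick}

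The Gaussian vector $z=Q_Lg$ has covariance $Q=Q_L$. Let $\Pi_i$ be the coordinate projection onto block $E_i$, so that the quadratic factors in $p_0$ are $z^T\Pi_{i_h}z/T$. Wick's formula writes $(2j-1)!!\,\hat p_0(L)$ as a sum over the pairings of the $2j+2l$ copies of $z$. A pairing forms $j$ paths that join two copies of $z_a$, and some number $e\le l$ of cycles through the quadratic factors. Its contribution is
\begin{equation}\label{eq:pair}
T^{-l}\Big(\sum_{a\in E_{i_0}}\prod_{h=1}^j(A_h)_{aa}\Big)\prod_{h=1}^e\tr(C_h).
\end{equation}
Here the $A_h$ and $C_h$ are products of copies of $Q$ and block projections, with $j+l$ copies of $Q$ in total. Each $C_h$ contains a block projection. Hence $|(A_h)_{aa}|\le1$ and $|\tr C_h|\le T$.

We have $e=l$ exactly when each quadratic factor is paired with itself. There are $(2j-1)!!$ such pairings, and each contributes $\sum_aQ_{aa}^j\prod_hy_{i_h}$. All other pairings have $e\le l-1$.

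For one of the latter, differentiate \eqref{eq:pair} along an elementary geodesic. This gives $j+l$ terms, each with one $Q$ replaced by $\dot Q$. By \eqref{eq:nuc}, the matrix containing $\dot Q$ has nuclear norm at most $2$. If it is one of the $A_h$, the sum over $a$ is at most $2$ in absolute value, and the traces contribute at most $T^e$. If it is one of the $C_h$, the sum over $a$ is at most $T$, and the traces contribute at most $2T^{e-1}$. Either way the term is at most $2T^{e-l}\le2/T$. There are at most $(2j+2l)^{j+l}$ pairings, and the bound follows.\qed

\subsection{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

Write $x_1=a_1\hat x_1$ and $x_2=a_2\hat x_2$, with $\hat x_1,\hat x_2$ unit vectors and $a_1^2+a_2^2=1$. Then
\[
P_Wx=(\cos(\theta)\xi_0,\ \sin(\theta)R\xi_0),\qquad\xi_0=a_1\cos(\theta)\hat x_1+a_2\sin(\theta)R^T\hat x_2.
\]
Let $O$ be an independent uniformly random orthogonal $r\times r$ matrix. Set $h_1=\cos(\theta)O\hat x_1$ and $h_2=\sin(\theta)OR^T\hat x_2$. The vector $OR^T\hat x_2$ is independent of $O$, and is distributed as the first $r$ coordinates of a uniform unit vector in $\R^{r'}$. By the choice of $\theta$, the pair $(h_1,h_2)$ is distributed as the first $2r$ coordinates of a uniform unit vector in $\R^D$. By rotation invariance, so is
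\[
(\xi,\xi')=(a_1h_1+a_2h_2,\ -a_2h_1+a_1h_2).
\]
Since $\xi=O\xi_0$, we have $t=\|\xi\|^2\sim\Beta(r/2,r'/2)$. Given $\xi$, the vector $\xi'$ has mean zero and covariance $(1-t)I/r'$.

Let $w=(w_1,w_2)=P_Wx-tx$, so that $\|w\|^2=t(1-t)$. Using $h_1=a_1\xi-a_2\xi'$ and $h_2=a_2\xi+a_1\xi'$, we find
\begin{align*}
\hat x_1^Tw_1&=h_1^T\xi-a_1t=-a_2\,\xi^T\xi',\qquad\hat x_2^Tw_2=h_2^T\xi-a_2t=a_1\,\xi^T\xi',\\
\|w_1\|^2&=(\hat x_1^Tw_1)^2+\|h_1\|^2\|\xi\|^2-(h_1^T\xi)^2=a_2^2\,t\,\|\xi'\|^2.
\end{align*}
Moreover, $\E[(\xi^T\xi')^2\mid t]=t(1-t)/r'$ and $\E[\|\xi'\|^2\mid t]=(1-t)r/r'$.

The law of $(t,w)$ is invariant under orthogonal maps of $\R^r$ that fix $\hat x_1$, and under orthogonal maps of $\R^{r'}$ that fix $\hat x_2$. It follows that $\E[w\mid t]=0$. It also follows that $\E[w_iw_i^T\mid t]$ is a linear combination of $I$ and $\hat x_i\hat x_i^T$. Such a matrix is determined by its trace and its quadratic form at $\hat x_i$, both of which are given by the formulas above. The result is
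\[
\E[w_1w_1^T\mid t]=\frac{t(1-t)}{r'}\,a_2^2I,\qquad
\E[w_2w_2^T\mid t]=\frac{t(1-t)}{r'}\Big(a_1^2I+\sigma a_2^2(I-\hat x_2\hat x_2^T)\Big).
\]
Finally, $Q_Wxx^TP_W=((1-t)x-w)(tx+w)^T$ has conditional mean $t(1-t)xx^T-\E[ww^T\mid t]$. Its diagonal blocks are as stated.\qed

\begin{thebibliography}{99}\small

\bibitem[Arora and Sudan(2003)]{as}
S.~Arora and M.~Sudan. Improved low-degree testing and its applications. \emph{Combinatorica}, 23(3), 2003.

\bibitem[Babai et~al.(1991)]{bfl}
L.~Babai, L.~Fortnow, and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity}, 1, 1991.

\bibitem[Ben-Sasson and Sudan(2008)]{bs}
E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem[Clarkson and Woodruff(2015)]{clarkson}
K.~L. Clarkson and D.~P. Woodruff. Input sparsity and hardness for robust subspace approximation. In \emph{FOCS}, 2015.

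\bibitem[Dasgupta and Gupta(2003)]{dg}
S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22(1), 2003.

\bibitem[Davis and Kahan(1970)]{dk}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.

\bibitem[Ding et~al.(2021)]{ding}
T.~Ding, Z.~Zhu, R.~Vidal, and D.~P. Robinson. Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach. In \emph{ICML}, 2021.

\bibitem[Hardt and Moitra(2013)]{hardt}
M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem[Hirahara(2015)]{hirahara}
S.~Hirahara. Identifying an honest $\mathrm{EXP}^{\mathrm{NP}}$ oracle among many. In \emph{CCC}, 2015.

\bibitem[Jia and Vijayaraghavan(2026)]{jia}
H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

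\bibitem[Lai et~al.(2024)]{lai}
Z.~Lai, L.-H. Lim, and K.~Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.

\bibitem[Lerman and Maunu(2018)]{overview}
G.~Lerman and T.~Maunu. An overview of robust subspace recovery. \emph{Proc. IEEE}, 106(8), 2018.

\bibitem[Lerman and Zhang(2026)]{tyler}
G.~Lerman and T.~Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

\bibitem[Lerman et~al.(2015)]{reaper}
G.~Lerman, M.~B. McCoy, J.~A. Tropp, and T.~Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 15(2), 2015.

\bibitem[Lerman et~al.(2025)]{irls}
G.~Lerman, K.~Li, T.~Maunu, and T.~Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

\bibitem[Locantore et~al.(1999)]{locantore}
N.~Locantore, J.~S. Marron, D.~G. Simpson, N.~Tripoli, J.~T. Zhang, and K.~L. Cohen. Robust principal component analysis for functional data. \emph{Test}, 8(1), 1999.

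\bibitem[Maunu and Lerman(2019)]{adversarial}
T.~Maunu and G.~Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.

\bibitem[Maunu et~al.(2019)]{mzl}
T.~Maunu, T.~Zhang, and G.~Lerman. A well-tempered landscape for non-convex robust subspace recovery. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1706.03896.

\bibitem[Maunu et~al.(2022)]{private}
T.~Maunu, C.~Yu, and G.~Lerman. Stochastic and private nonconvex outlier-robust PCA. arXiv:2203.09276, 2022.

\bibitem[Rubinfeld and Sudan(1996)]{rs}
R.~Rubinfeld and M.~Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.}, 25(2), 1996.

\bibitem[Schneider(2014)]{schneider}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem[Sudan et~al.(2001)]{stv}
M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. System Sci.}, 62(2), 2001.

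\bibitem[Trevisan and Vadhan(2007)]{tv}
L.~Trevisan and S.~Vadhan. Pseudorandomness and average-case complexity via uniform reductions. \emph{Computational Complexity}, 16(4), 2007.

\bibitem[Valiant and Vazirani(1986)]{vv}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.

\bibitem[Zhu et~al.(2018)]{zhu}
Z.~Zhu, Y.~Wang, D.~P. Robinson, D.~Q. Naiman, R.~Vidal, and M.~C. Tsakiris. Dual principal component pursuit: Probability analysis and efficient algorithms. arXiv:1812.09924, 2018.

\end{thebibliography}
\end{document}
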